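# Dimension-Free Optimality Guarantees for MIMO Amplify-and-Forward Precoding in Networked Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a networked control system (NCS) in which a sensor observes a linear plant with nondegenerate Gaussian disturbance and communicates with a controller over a power-limited MIMO Gaussian channel with noiseless feedback. We bound the loss of linear amplify-and-forward (AF) precoding against the best causal nonlinear code. Suppose that the channel is static, that plant and channel are both real or both complex, and that water-filling activates one eigenchannel, with signal-to-noise ratio $s$. We prove that AF precoding at the same power is within the factor $e^{4s/3}(1+s)^{1+s/3}$ of optimal, in both estimation error and quadratic control cost, for every plant of every dimension. If several eigenchannels are active and the weakest has signal-to-noise ratio $s_d$, a dimension-free factor holds for all plants whose squared spectral radius is at most a fixed $\alpha<1+s_d$. The proofs rest on a new concentration inequality for Riccati recursions with random measurement directions. For i.i.d. fading we obtain a guarantee in terms of rate: we find the largest rate at which single-stream AF precoding meets the sequential rate-distortion bound for all plants.

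## I. Introduction

### A. Background

A wireless sensor in an NCS must convey a vector state with no coding delay. The simplest method is AF precoding, in which the sensor sends a linear function of its data and the controller runs a Kalman filter. Zhang, Lau and Zhang [1] optimize such precoders over a MIMO fading channel. Their design sends one weighted combination of the states on the strongest eigenchannel. They adopt AF for its simplicity and its stabilizing properties, which leaves open how much performance this architecture gives up.

For a scalar plant and a scalar channel nothing is lost [2]. The same holds for vector plants that are specially matched to the channel [3]. In general, sequential rate-distortion theory gives a lower bound on the cost that can be computed by convex programming [3], [4]. The virtual sensor attaining this bound may need as many parallel streams as the plant has states.

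The general guarantees known for linear codes concern stability. Over a scalar channel, linear codes keep the error bounded whenever the capacity exceeds the entropy of the unstable modes [5], [6]. Conditions for MIMO channels are given in [7], and [8] gives a necessary and sufficient condition for time-invariant codes and plants with cyclic unstable part. These results do not compare the resulting error with the optimum, and [7] names the distortion achievable by linear codes as an open direction. A bounded gap cannot be taken for granted: in other decentralized linear quadratic Gaussian (LQG) problems, linear strategies lose an arbitrarily large factor [9].

### B. Our Contribution

We compare AF precoding with all causal codes, including nonlinear and event-triggered ones. Throughout, the disturbance is Gaussian and nondegenerate, and the sensor has noiseless output feedback.

- **One active eigenchannel (Theorem 1).** On a static channel over the same field as the plant, AF is optimal up to a factor $\kappa(s)=1+\frac73s+O(s^2)$ that depends only on the signal-to-noise ratio (SNR). It uses no extra power. The plant may have any dimension and may be arbitrarily close to the limit of stabilizability.
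- **Several active eigenchannels (Theorem 2).** On every static MIMO channel, a dimension-free factor holds for plants whose squared spectral radius is at most a fixed $\alpha<1+s_d$. This includes all stable and marginally stable plants.
- **A closed-form precoder (Theorem 3).** In the setting of Theorem 1, a deterministic eigenvector rule loses at most $(1+s)^{1+\log L}$ for a plant of dimension $L$.
- **Fading (Theorem 4).** Under i.i.d. fading, single-stream AF meets the rate-distortion bound at the rate $\max\mathbb E[\mathrm{SNR}/(1+\mathrm{SNR})]$, and no larger rate works for all plants.

To our knowledge, Theorems 1 and 2 are the first dimension-free bounds on the cost ratio between linear and unrestricted codes for unmatched vector plants. The difficulty is that near the stabilizability limit, any loss of rate can make the cost infinite. The precoder must use the full capacity while serving only a few directions per slot. We draw these directions at random and show that their effects on the error covariance add in quadrature, with a total independent of the horizon and the plant.

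Several tools come from earlier work. The lower bound is essentially that of [4]. We use the Riemannian contraction of Riccati maps [10], the entropy method [11], and a Gaussian rotation argument [12]. Poincaré inequalities for the circular Cauchy law appear in [13], and Lemma 6 adapts the scaling arguments of [14], [15]. Theorem 3 reduces to the harmonic-sum argument for the cup game [16]. The averaging step in Theorem 4 follows stochastic sensor selection [17] and resembles the analysis of randomly pivoted Cholesky factorization [18].

*Notations:* $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and complex Gaussian vectors are circularly symmetric. The conjugate transpose is $X^\dagger$, the positive semidefinite order is $\preceq$, and $t^+=\max\{t,0\}$. Monotonicity and concavity of matrix maps refer to $\preceq$. Logarithms are natural. Information is scaled so that a Gaussian vector of covariance $X$ has entropy $\log\det X$ plus a constant. Rates are thus in nats if $\mathbb F=\mathbb C$ and in half-nats if $\mathbb F=\mathbb R$.

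## II. System Model

### A. Stochastic MIMO Plant

The state $x(n)\in\mathbb F^L$ evolves as
$$x(n+1)=Ax(n)+Bu(n)+w(n),\qquad n=0,1,\dots\tag{1}$$

**Assumption 1 (Plant Model).** The vectors $x(0),w(0),w(1),\dots$ are independent $\mathcal N(0,W)$ with $W\succ0$. The pair $(A,B)$ is stabilizable.

### B. MIMO Channel Model

The sensor transmits $q(n)\in\mathbb F^{N_t}$, and the controller receives
$$y(n)=H(n)q(n)+z(n),\qquad z(n)\sim\mathcal N(0,I).\tag{2}$$
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $H^\dagger H$, with orthonormal eigenvectors $b_1,b_2,\dots$.

**Assumption 2 (Channel Model).** The sequences $H(n)$ and $z(n)$ are i.i.d., and are independent of each other and of $x(0),w(0),w(1),\dots$. Moreover, $\sigma_1>0$ almost surely and $\mathbb E\sigma_1<\infty$.

The channel is *static* if $H$ is deterministic. A real plant on a complex channel is covered by splitting each complex eigenchannel into two real ones of equal gain.

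### C. Information Structures

Let $\omega$ be common randomness, independent of the variables in Assumptions 1 and 2. Write $a_0^n=\{a(0),\dots,a(n)\}$. The sensor and the controller know, respectively,
$$I_S(n)=\{\omega,H_0^n,x_0^n,y_0^{n-1}\},\qquad I_C(n)=\{\omega,H_0^n,y_0^n\},$$
and $I_C(-1)=\{\omega\}$. Put $\hat x(n)=\mathbb E[x(n)|I_C(n)]$ and $\Delta(n)=x(n)-\hat x(n)$.

**Remark 1 (Relation to [1]).** Our model differs from [1] in two ways. We constrain transmit power instead of precoder gain, since gain has no meaning for a general code. We also do not reveal a state-dependent precoder to the controller, since a general code could use it as a free noiseless channel.

## III. MIMO AF Precoding Problem Formulation

### A. Admissible Policies and AF Precoding

Fix power limits $0<\bar p\le p_{\max}\le\infty$, with $\bar p$ finite.

**Definition 1 (Admissible Policy).** A policy chooses $q(n)$ and $u(n)$ as measurable functions of $I_S(n)$ and $I_C(n)$. It is *admissible* if
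$$\mathbb E\big[\|q(n)\|^2\,\big|\,H(n)\big]\le p_{\max},\qquad \limsup_{N\to\infty}\frac1N\sum_{n<N}\mathbb E\|q(n)\|^2\le\bar p,\tag{3}$$
and the matrices $\frac1N\sum_{n<N}\mathbb E[\Delta(n)\Delta(n)^\dagger]$ are bounded. Their limit points are the *error covariances* of the policy.

**Definition 2 (AF Precoding Policy).** An *AF policy* transmits
$$q(n)=F(n)\big(x(n)-\mathbb E[x(n)|I_C(n-1)]\big),$$
where the matrix $F(n)$ is a function of $(\omega,H_0^n)$. It is *single-stream* if $F(n)$ always has rank at most one.

Under an AF policy, the estimation problem is Gaussian given $\omega$ and the channel matrices, so the Kalman filter is exact. Let $\mathcal T(\Lambda)=A\Lambda A^\dagger+W$. The conditional prediction and estimation error covariances satisfy $\Sigma(0)=W$ and
$$\Lambda(n)^{-1}=\Sigma(n)^{-1}+F(n)^\dagger H(n)^\dagger H(n)F(n),\qquad\Sigma(n+1)=\mathcal T(\Lambda(n)).\tag{4}$$

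### B. Problem Formulation and Lower Bound

For $Q_x,Q_u\succ0$, the LQG cost is
$$J=\limsup_{N\to\infty}\frac1N\sum_{n<N}\mathbb E\big[x(n)^\dagger Q_xx(n)+u(n)^\dagger Q_uu(n)\big].$$
Let $Z$ be the stabilizing solution of the associated control Riccati equation, and set
$$\Psi=-(B^\dagger ZB+Q_u)^{-1}B^\dagger ZA,\qquad S=\Psi^\dagger(B^\dagger ZB+Q_u)\Psi.$$
The certainty equivalent (CE) controller is $u(n)=\Psi\hat x(n)$. The optimal cost with perfect state information is $J_0=\mathrm{Tr}(ZW)$.

**Problem 1 (Loss of AF Precoding).** Let $J^*$ and $J_{\rm AF}$ be the infima of $J$ over admissible policies and admissible AF policies. Bound $J_{\rm AF}-J_0$ by a multiple of $J^*-J_0$, uniformly over plants.

The ergodic capacity is $C=\sup\mathbb E\log\det(I+HK(H)H^\dagger)$, where the supremum is over $K(H)\succeq0$ with $\mathrm{Tr}K\le p_{\max}$ and $\mathbb E\,\mathrm{Tr}K\le\bar p$. For $\Lambda\succ0$ define
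$$r(\Lambda)=\log\frac{\det\mathcal T(\Lambda)}{\det\Lambda}=\log\det W+\log\det(\Lambda^{-1}+A^\dagger W^{-1}A).\tag{5}$$
The function $r$ is decreasing. It is also convex, because $\Lambda\mapsto(\Lambda^{-1}+A^\dagger W^{-1}A)^{-1}$ is concave. Put
$$\mathcal D(R)=\{\Lambda\succ0:\Lambda\preceq\mathcal T(\Lambda),\ r(\Lambda)\le R\},\qquad D(R)=\inf_{\Lambda\in\mathcal D(R)}\mathrm{Tr}(S\Lambda).$$

**Lemma 1 (Rate-Distortion Bound; cf. [4]).**

(a) Every error covariance of an admissible policy lies in $\mathcal D(C)$, and $J^*\ge J_0+D(C)$.

(b) If an AF policy satisfies (3) and $\mathbb E\Lambda(n)\preceq\Lambda$ for all $n$, then it is admissible, and the CE controller gives $J\le J_0+\mathrm{Tr}(S\Lambda)$.

*Proof:* See Appendix A.

It therefore suffices to approximate each target $\Lambda_*\in\mathcal D(C)$ by an AF policy. We write $\Sigma_*=\mathcal T(\Lambda_*)$.

## IV. Near-Optimal MIMO AF Precoding

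### A. Concentration of the Error Covariance

Fix $d\le L$ and powers $p_1,\dots,p_d$ whose SNRs $s_j=\sigma_jp_j$ satisfy $s_1\ge\dots\ge s_d>0$. Put $\theta_j=s_j/(1+s_j)$ and $\theta_{d+1}=0$.

A *flag* $\mathcal V$ is a chain of subspaces $V_1\subset\dots\subset V_d$ of $\mathbb F^L$ with $\dim V_j=j$. Given $\Sigma\succ0$, choose $c_j\in V_j$ with $c_i^\dagger\Sigma c_j=\delta_{ij}$, and use the precoder
$$F=\sum_{j=1}^d\sqrt{p_j}\,b_jc_j^\dagger.\tag{6}$$
Its transmit power is $\sum_jp_j$. The measurement update in (4) becomes
$$\Phi_{\mathcal V}(\Sigma)=\Big(\Sigma^{-1}+\sum_js_jc_jc_j^\dagger\Big)^{-1}=\Sigma-\sum_j\theta_j\,\Sigma c_jc_j^\dagger\Sigma.\tag{7}$$
It lowers $\log\det$ by exactly $\sum_j\log(1+s_j)$, whatever the flag. For every vector $a$,
$$a^\dagger\Phi_{\mathcal V}(\Sigma)a=(1-\theta_1)a^\dagger\Sigma a+\sum_j(\theta_j-\theta_{j+1})\min_{v\in V_j}(a-v)^\dagger\Sigma(a-v).$$
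Hence $\Phi_{\mathcal V}$ is increasing, concave and positively homogeneous.

For a subspace $V$ with basis matrix $U$, let $\Pi_V(\Sigma)=U(U^\dagger\Sigma U)^{-1}U^\dagger$. Since $\Pi_{V_d}(\Sigma)=\sum_jc_jc_j^\dagger$,
$$\frac{\Sigma}{1+s_1}\preceq\Phi_{\mathcal V}(\Sigma)\preceq\Sigma-\theta_d\Sigma\,\Pi_{V_d}(\Sigma)\,\Sigma,\qquad\Phi_{\mathcal V}(\Sigma)^{-1}\preceq\Sigma^{-1}+s_1\Pi_{V_d}(\Sigma).\tag{8}$$

A *Gaussian flag* with covariance $G\succ0$ has $V_j=\mathrm{span}(\xi_1,\dots,\xi_j)$, where the $\xi_i$ are independent $\mathcal N(0,G)$. For $\varepsilon\ge0$, consider
$$\Lambda(n)=\big(\Phi_{\mathcal V(n)}(\Sigma(n))^{-1}+\varepsilon I\big)^{-1},\qquad\Sigma(n+1)=\mathcal T(\Lambda(n)).\tag{9}$$
The actual system has $\varepsilon=0$. Positive $\varepsilon$ is used only in the proofs.

**Lemma 2 (Dimension-Free Concentration).** Let $d<L$, and run (9) from $\Sigma(0)=W$ with i.i.d. Gaussian flags. Put $\rho=\log(1+s_1)$, $\gamma_1=2/3$, and $\gamma_d=4d^3/3$ for $d\ge2$. For all $n$, $a\ne0$ and $\lambda\in\mathbb R$, the variable $f=\log(a^\dagger\Sigma(n)a)$ satisfies
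$$\log\mathbb E\,e^{\lambda(f-\mathbb Ef)}\le\gamma_ds_1\lambda^2\big(1+|\lambda|\rho/4\big).\tag{10}$$
Moreover, there is $\Gamma\ge1$, depending only on $d$ and $s_1$, such that every fixed $d$-dimensional subspace $V$ satisfies
$$\mathbb E\,\Pi_V(\Sigma(n))\preceq\Gamma\,\Pi_V(\mathbb E\Sigma(n)).\tag{11}$$
For $d=1$ one can take $\Gamma=e^{4s_1/3}(1+s_1)^{s_1/3}$.

*Proof:* See Appendix B.

These bounds do not involve $n$, $L$, $A$, $W$, $G$ or $\varepsilon$.

### B. Constant-Factor Optimality on Static Channels

For a static channel, let water-filling with total power $\bar p$ activate $d$ eigenchannels, with SNRs $s_1\ge\dots\ge s_d>0$. Then $C=\sum_j\log(1+s_j)$. We have $d=1$ when $H$ has rank one, and also when $\bar p\le1/\sigma_2-1/\sigma_1$.

**Theorem 1 (One Active Eigenchannel).** Let the channel be static with $d=1$. Put $s=\sigma_1\bar p$ and
$$\kappa(s)=e^{4s/3}(1+s)^{1+s/3}.$$
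For every plant satisfying Assumption 1 and every $\Lambda_*\in\mathcal D(C)$, there is a single-stream AF policy, with i.i.d. directions and power $\bar p$ in each slot, such that
$$\mathbb E\Lambda(n)\preceq\kappa(s)\,\Lambda_*\quad\text{for all }n.$$
In particular, $\Lambda_*$ may be any error covariance of any admissible nonlinear policy, and
$$J^*-J_0\le J_{\rm AF}-J_0\le\kappa(s)\,(J^*-J_0).$$

*Proof:* See Appendix C.

For example, $\kappa(0.01)<1.03$, $\kappa(0.1)<1.27$ and $\kappa(1)<9.6$.

**Theorem 2 (Several Active Eigenchannels).** Let the channel be static with $d\ge2$, and let $1\le\alpha<1+s_d$. There is a finite $\kappa$, depending only on $s_1,\dots,s_d$ and $\alpha$, with the following property. Suppose that the plant satisfies Assumption 1 and that $A$ has spectral radius at most $\sqrt\alpha$. Then for every $\Lambda_*\in\mathcal D(C)$, some AF policy with power at most $\bar p$ in each slot has $\mathbb E\Lambda(n)\preceq\kappa\Lambda_*$ for all $n$. Consequently, $J_{\rm AF}-J_0\le\kappa(J^*-J_0)$.

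*Proof:* See Appendix C.

**Remark 2 (Why Restrictions Are Needed).** The factor in Theorem 1 cannot be bounded uniformly in $s$. Take a scalar channel, $L=2$, $A=I/2$ and $B=W=Q_x=Q_u=I$, so that $S$ is a positive multiple of $I$. Every AF policy has $\mathrm{Tr}\Lambda(n)\ge1$, since $\Sigma(n)\succeq I$ and $\Sigma(n)-\Lambda(n)$ has rank at most one. A nonlinear sensor can finely quantize the uncontrolled part of the state and send the index by amplitude modulation. Its error can be made to vanish as $s\to\infty$.

Some condition on $A$ is also needed in Theorem 2. For a scalar plant, AF conveys on average at most $\log(1+\sigma_1\bar p)<C$ per slot. Nonlinear codes can track some scalar plants that require more than this [7, Theorem 4].

### C. Implementation Considerations

The distribution of the flags in Theorems 1 and 2 comes from a fixed-point argument, and we give no algorithm for finding it. The next rule is explicit and deterministic, but its guarantee depends on $L$.

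**Algorithm 1 (Largest-Excess Precoding).**

- *Step 1 [Offline]:* Choose $\Lambda_*\in\mathcal D(C)$ by solving the convex program for $D(C)$.
- *Step 2 [Sensor]:* In slot $n$, find $c$ maximizing $c^\dagger\Sigma(n)c/c^\dagger\Lambda_*c$. Use (6) with $V_1=\mathrm{span}(c)$ and power $\bar p$.
- *Step 3 [Controller]:* Update the Kalman filter and apply the CE control.

**Theorem 3 (Closed-Form Precoder).** In the setting of Theorem 1, Algorithm 1 gives
$$\Lambda(n)\preceq(1+s)^{\sum_{j=1}^{L-1}1/j}\,\Lambda_*\quad\text{for all }n.$$

*Proof:* See Appendix D.

### D. Performance Analysis under Fading

A *power profile* is a function $p(H)\in[0,p_{\max}]$ with $\mathbb Ep\le\bar p$. Define
$$R_{\rm AF}=\max_p\ \mathbb E\Big[\frac{\sigma_1p}{1+\sigma_1p}\Big].$$
If $\bar p=p_{\max}$, the maximizer is $p\equiv\bar p$. Otherwise, pointwise maximization of the Lagrangian gives
$$p=\min\Big\{p_{\max},\ \big((\mu\sigma_1)^{-1/2}-\sigma_1^{-1}\big)^+\Big\},$$
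with $\mu>0$ chosen so that $\mathbb Ep=\bar p$. The sensor is thus dormant when $\sigma_1\le\mu$.

**Theorem 4 (Equivalent Rate of Single-Stream AF).** Under Assumptions 1 and 2:

(a) For every $\Lambda_*\in\mathcal D(R_{\rm AF})$, some admissible single-stream AF policy has $\mathbb E\Lambda(n)\preceq\Lambda_*$ for all $n$. Hence
$$D(C)\le J^*-J_0\le J_{\rm AF}-J_0\le D(R_{\rm AF}).$$

(b) For every $R>R_{\rm AF}$, there are a plant and $\Lambda_*\in\mathcal D(R)$ such that every error covariance of every admissible single-stream AF policy has trace greater than $\mathrm{Tr}\Lambda_*$.

*Proof:* See Appendix E.

**Corollary 1 (Fast Sampling).** Suppose that $p_{\max}<\infty$ and $\mathbb E\sigma_1^2<\infty$. Let the profile $p_o$ maximize $\mathbb E[\sigma_1p]$, and put $\delta=\mathbb E[(\sigma_1p_o)^2]/\mathbb E[\sigma_1p_o]$. Suppose that $\delta<1$, and let $\Lambda_*$ be an error covariance of any admissible policy. With both power limits multiplied by $1/(1-\delta)$, single-stream AF achieves $\mathbb E\Lambda(n)\preceq\Lambda_*$ for all $n$.

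*Proof:* See Appendix E.

If the fading law is fixed and both per-slot limits are proportional to the slot duration $\tau$, then $\delta$ is proportional to $\tau$. In this regime, AF on the strongest eigenchannel needs only a fraction $O(\tau)$ of extra power to match every causal code, uniformly over plants.

## V. Summary

On a static channel with one active eigenchannel, AF precoding is within a factor of the best causal code that depends only on the SNR. With several active eigenchannels, a dimension-free factor holds under a bound on the spectral radius. Under fading, our guarantee costs rate or power, and a constant factor at equal power is not proved here. We do not claim that the growth of $\kappa(s)$ or the threshold $1+s_d$ is best possible.

## Appendix A: Proof of Lemma 1

Write $\Lambda_n=\mathbb E[\Delta(n)\Delta(n)^\dagger]$ and $K_n=\mathbb E[q(n)q(n)^\dagger|H(n)]$, and let $h$ denote differential entropy. The matrix $H(n)$ is independent of $(x(n),I_C(n-1))$, and Gaussian laws maximize entropy. Hence
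$$h(x(n)|I_C(n-1))-h(x(n)|I_C(n))\le h(y(n)|H(n))-h(z(n))\le\mathbb E\log\det(I+HK_nH^\dagger).$$
The first entropy is finite and at least $h(w(0))$. So all these terms are finite, and $\Lambda_n\succ0$.

Given $I_C(n)$, the state $x(n+1)$ reveals $A\Delta(n)+w(n)$. The best linear estimate of $\Delta(n)$ from this vector has error covariance $(\Lambda_n^{-1}+A^\dagger W^{-1}A)^{-1}$. Therefore
$$h(x(n+1)|I_C(n))-h(x(n)|I_C(n))=h(w(n))-h(x(n)|x(n+1),I_C(n))\ge r(\Lambda_n).$$
Combine the two inequalities and sum over $n<N$. The boundary term $h(x(N)|I_C(N-1))-h(x(0))$ is at most $O(\log N)$, because $\mathrm{Tr}\Lambda_{N-1}=O(N)$.

Let $\bar\Lambda_N=\frac1N\sum_{n<N}\Lambda_n$. Convexity of $r$, concavity of $\log\det$ and (3) give $r(\bar\Lambda_N)\le C+o(1)$. By (5), the limit points of $\bar\Lambda_N$ are positive definite. Averaging $\Lambda_n\preceq\mathcal T(\Lambda_{n-1})$, with $\Lambda_{-1}=0$, gives $\bar\Lambda_N\preceq\mathcal T(\bar\Lambda_N)$. So every limit point lies in $\mathcal D(C)$.

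By completion of squares, the expected cost of the first $N$ slots, when finite, equals
$$(N+1)J_0-\mathbb E[x(N)^\dagger Zx(N)]+\sum_{n<N}\mathbb E\big\|(B^\dagger ZB+Q_u)^{1/2}(u(n)-\Psi x(n))\big\|^2.$$
The $n$-th summand is at least $\mathrm{Tr}(S\Lambda_n)$, with equality for the CE controller. Dropping the negative term proves (b). If $J<\infty$, there is a subsequence along which $\mathbb E\|x(N)\|^2$ is bounded and $\bar\Lambda_N$ converges. This gives $J\ge J_0+D(C)$. ∎

## Appendix B: Proof of Lemma 2

### A. A Poincaré Inequality for Gaussian Lines

**Lemma 3.** Let $\xi$ be a nonzero centered Gaussian vector in $\mathbb R^m$, with any covariance. Let $f$ be smooth on $\mathbb R^m\setminus\{0\}$, with $f(tx)=f(x)$ for all real $t\ne0$. Then
$$\mathrm{Var}f(\xi)\le\tfrac23\,\mathbb E\big[\|\xi\|^2\|\nabla f(\xi)\|^2\big].$$

*Proof:* If the covariance has rank one, $f(\xi)$ is constant. Otherwise, let $\xi'$ be an independent copy, and put $\xi_\phi=\xi\cos\phi+\xi'\sin\phi$ with $\phi$ uniform on $[0,\pi)$. The pair $(\xi_\phi,\xi_{\phi+\pi/2})$ has the law of $(\xi,\xi')$. Thus
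$$\mathrm{Var}f(\xi)=\tfrac12\mathbb E\big(f(\xi_\phi)-f(\xi_{\phi+\pi/2})\big)^2\le2\,\mathbb E\,\mathrm{Var}\big(f(\xi_\phi)\,\big|\,\xi,\xi'\big).\tag{12}$$

Fix $\xi,\xi'$, and let $T=[\xi\ \xi']$ in an orthonormal basis of their plane. The polar angle $\psi$ of $\xi_\phi$, taken modulo $\pi$, has density proportional to $\ell^{-2}$, where $\ell(\psi)=\|T^{-1}(\cos\psi,\sin\psi)^\dagger\|$. Differentiation gives $\ell''+\ell=(\det T)^{-2}\ell^{-3}\ge0$.

Let $g(\psi)$ be the value of $f$ at angle $\psi$ minus its conditional mean. All integrals below are over $[0,\pi]$. Since $\int g\ell^{-2}=0$, there is a $\pi$-periodic $P$ with $P'=g\ell^{-2}$. Choose its additive constant so that $v=P\ell$ has integral zero. Integration by parts and Wirtinger's inequality $\int v'^2\ge4\int v^2$ give
$$\mathcal I:=\int g^2\ell^{-2}=\int\ell^2P'^2=\int v'^2+\int v^2\,\ell''/\ell\ge3\int v^2.$$
Also,
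$$\mathcal I=\int gP'=-\int(g'/\ell)\,v\le\Big(\int g'^2\ell^{-2}\Big)^{1/2}(\mathcal I/3)^{1/2}.$$
Hence $\mathcal I\le\frac13\int g'^2\ell^{-2}$. Finally, $|g'(\psi)|\le\|\xi_\phi\|\,\|\nabla f(\xi_\phi)\|$. Substitute these bounds in (12). ∎

The lemma also applies to functions of a complex line, by identifying $\mathbb C^m$ with $\mathbb R^{2m}$.

### B. Extension to Gaussian Flags

Fix an inner product on $\mathbb F^L$. For a given flag, take an orthonormal basis $v_1,\dots,v_L$ with $V_j=\mathrm{span}(v_1,\dots,v_j)$. A tangent vector at the flag has coordinates $\Omega_{ji}=\langle v_j,\delta v_i\rangle$ for $i\le d$ and $j>i$. Give it the squared length $\|\Omega\|^2=\sum|\Omega_{ji}|^2$.

**Lemma 4.** For any inner product, a smooth function $f$ of a Gaussian flag satisfies $\mathrm{Var}f\le\gamma_d\,\mathbb E\|\nabla f\|^2$.

*Proof:* Put $V_0=\{0\}$ and $V_{d+1}=\mathbb F^L$. Given the other subspaces, $V_i$ is determined by a line in $V_{i+1}\cap V_{i-1}^\perp$. A Gaussian flag is a linear image of a uniformly distributed flag. So this line is conditionally distributed as the span of a centered Gaussian vector. Lemma 3 gives
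$$a_i:=\mathbb E\,\mathrm{Var}(f\,|\,V_j,\ j\ne i)\le\tfrac23\,\mathbb E\|\nabla_if\|^2,$$
where $\nabla_i$ is the gradient along motions of $V_i$ alone. These motions use disjoint sets of the coordinates $\Omega_{ji}$. Hence $\sum_ia_i\le\frac23\mathbb E\|\nabla f\|^2$, which settles $d=1$.

For $d\ge2$, list $2d$ independent copies of the generating vector, and form the flag from the first $d$ entries. For $l=1,\dots,d$, move entry $d+l$ to position $l$ by adjacent swaps. The final flag is independent of the initial one.

Swapping positions $i$ and $i+1$ does not affect the flag if $i>d$. If $i\le d$, this swap occurs $i$ times. Each occurrence preserves the law of the flag and changes only $V_i$, so it changes $f$ by at most $2\sqrt{a_i}$ in $L^2$. Thus $\sqrt{2\,\mathrm{Var}f}\le2\sum_ii\sqrt{a_i}$, and $\mathrm{Var}f\le2d^3\sum_ia_i$. ∎

### C. Sensitivity of the Recursion

For a Hermitian perturbation $E$ of $X\succ0$, let $\|E\|_X=\|X^{-1/2}EX^{-1/2}\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. Perturb $\Sigma$ by $E$ and the flag by $\Omega$, measuring $\Omega$ in the inner product $c^\dagger\Sigma c'$. We claim that the first-order change of $\Phi=\Phi_{\mathcal V}(\Sigma)$ satisfies
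$$\|\delta\Phi\|_\Phi^2\le\|E\|_\Sigma^2+2s_1\|\Omega\|^2.\tag{13}$$

By a change of coordinates, take $\Sigma=I$ and the standard flag. Then $\Phi=\mathrm{diag}(g_i)$, where $g_i=1/(1+s_i)$ for $i\le d$ and $g_i=1$ otherwise. For this flag and any lower triangular $T$ with positive diagonal, (7) gives $\Phi_{\mathcal V}(TT^\dagger)=T\,\mathrm{diag}(g_i)\,T^\dagger$. Rotating the flag conjugates $\Phi$. Hence, with $\Omega_{ji}=0$ for $i>d$,
$$\delta\Phi_{ii}=g_iE_{ii},\qquad\delta\Phi_{ji}=g_iE_{ji}+(g_i-g_j)\Omega_{ji}\quad(j>i).$$
Put $t=g_i/g_j\in[1/(1+s_1),1]$. By the Cauchy–Schwarz inequality,
$$\frac{|\delta\Phi_{ji}|^2}{g_ig_j}=\Big|\sqrt t\,E_{ji}-\sqrt{1-t}\,\sqrt{t^{-1}-1}\;\Omega_{ji}\Big|^2\le|E_{ji}|^2+s_1|\Omega_{ji}|^2.$$
Summing over the entries proves (13).

The other maps in (9) do not expand these norms [10]. Indeed, inversion is an isometry, and adding $\varepsilon I$ is nonexpansive. The map $\mathcal T$ is nonexpansive because $\mathcal T(\Lambda)^{-1/2}A\Lambda^{1/2}$ has operator norm at most one.

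Now perturb each flag $\mathcal V(k)$, $k<n$, by $\Omega_k$, measured in the inner product of $\Sigma(k)$. Iterating (13) gives
$$|\delta f|^2\le\|\delta\Sigma(n)\|^2_{\Sigma(n)}\le2s_1\sum_{k<n}\|\Omega_k\|^2.$$
Writing $\nabla^{(k)}$ for the gradient in $\mathcal V(k)$, we obtain at every point
$$\sum_{k<n}\|\nabla^{(k)}f\|^2\le2s_1.\tag{14}$$

### D. Exponential Moments

By (8), $\Phi_{\mathcal V}(\Sigma)\preceq(1+s_1)\Phi_{\mathcal V'}(\Sigma)$ for any two flags. The subsequent steps of (9) preserve any relation $X\preceq tX'$ with $t\ge1$. So changing one flag changes $f$ by at most $\rho$.

Let $\mathbb E_k$, $\mathrm{Var}_k$ and $\mathrm{Ent}_k$ act on $\mathcal V(k)$ alone, where $\mathrm{Ent}\,Y=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY$. Put $g=e^{\lambda f/2}$ and $m=\mathbb E_kg$, so that $g/m\le e^{|\lambda|\rho/2}$.

The function $\varphi(t)=t^2\log t^2-t^2+1$ has $\varphi(1)=\varphi'(1)=0$. It also has $\varphi''\le4+2|\lambda|\rho$ on $(0,e^{|\lambda|\rho/2}]$. Therefore
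$$\mathrm{Ent}_k(g^2)\le m^2\,\mathbb E_k\varphi(g/m)\le(2+|\lambda|\rho)\,\mathrm{Var}_k\,g.$$
Since $\Sigma(k)$ does not depend on $\mathcal V(k)$, Lemma 4 gives
$$\mathrm{Var}_k\,g\le\tfrac14\gamma_d\lambda^2\,\mathbb E_k\big[e^{\lambda f}\|\nabla^{(k)}f\|^2\big].$$
For independent variables, $\mathrm{Ent}\,Y\le\sum_k\mathbb E\,\mathrm{Ent}_kY$ [11]. Together with (14), this yields
$$\frac{d}{d\lambda}\,\frac{\log\mathbb Ee^{\lambda f}}{\lambda}=\frac{\mathrm{Ent}(e^{\lambda f})}{\lambda^2\,\mathbb Ee^{\lambda f}}\le\gamma_ds_1\big(1+|\lambda|\rho/2\big).$$
Integrating from $0$ proves (10).

For (11), choose a basis matrix $U$ of $V$ such that $X=U^\dagger\Sigma(n)U$ has mean $I$. It suffices to show that $\mathbb EX^{-1}\preceq\Gamma I$. Let $\psi(\lambda)$ be the right side of (10). For a unit vector $a$, we have $\mathbb E[a^\dagger Xa]=1$, so $-\psi(1)\le\mathbb E\log(a^\dagger Xa)\le0$. Hence
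$$\mathbb E(a^\dagger Xa)^\lambda\le e^{\psi(\lambda)+(-\lambda)^+\psi(1)}.\tag{15}$$
For $d=1$, taking $\lambda=-1$ gives $\Gamma=e^{2\psi(1)}=e^{4s_1/3}(1+s_1)^{s_1/3}$.

For $d\ge2$, let $da$ be the uniform probability measure on the unit sphere of $\mathbb F^d$. Polar integration gives $\int(a^\dagger Xa)^{-d}da=(\det X)^{-1}$ over $\mathbb C$, and $\int(a^\dagger Xa)^{-d/2}da=(\det X)^{-1/2}$ over $\mathbb R$. In both cases,
$$\|X^{-1}\|\le\frac{(\mathrm{Tr}X)^{d-1}}{\det X}\le(\mathrm{Tr}X)^{d-1}\int(a^\dagger Xa)^{-d}\,da.$$
By the Cauchy–Schwarz inequality and (15), the expectation is bounded in terms of $d$ and $s_1$. ∎

## Appendix C: Proof of Theorems 1 and 2

We prove the covariance bounds, using (6) with the water-filling powers. The cost bounds then follow from Lemma 1.

### A. Preparation of the Target

**Lemma 5.** Suppose that $A$ has spectral radius at most $\sqrt\alpha$, and let $\beta>\alpha\ge1$. For each $\Lambda_*\in\mathcal D(C)$ there is $\Lambda'\in\mathcal D(C)$ with $\mathcal T(\Lambda')\prec\beta\Lambda'$ and $\Lambda'\preceq\kappa_0\Lambda_*$. The constant $\kappa_0$ depends only on $C$, $\alpha$ and $\beta$.

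*Proof:* Change coordinates so that $\Lambda_*=I$. Then $\Sigma_*=AA^\dagger+W\succeq I$ and $\det\Sigma_*\le e^C$. The matrix $A_0=\Sigma_*^{-1/2}A$ is a contraction. The difference $A-A_0$ has trace norm at most $\mathrm{Tr}(\Sigma_*^{1/2}-I)\le e^{C/2}-1$.

Fix $\sqrt\alpha<r_1<r_2<\sqrt\beta$. For $|z|\ge r_1$, write
$$zI-A=(I-K(z))(zI-A_0),\qquad K(z)=(A-A_0)(zI-A_0)^{-1}.$$
The trace norm of $K(z)$ is at most $k=(e^{C/2}-1)/(r_1-1)$. So the product of any subset of the singular values of $I-K(z)$ is at most $e^k$.

The function $\phi(z)=\det(I-K(z))$ is analytic and nonzero for $|z|\ge r_1$, and $\phi(\infty)=1$. Thus $k-\log|\phi|$ is nonnegative and harmonic there. Harnack's inequality gives, on $|z|=r_2$,
$$\|(I-K(z))^{-1}\|\le\frac{e^k}{|\phi(z)|}\le\exp\Big(k\,\frac{r_2+r_1}{r_2-r_1}\Big).$$
Cauchy's formula now yields $\|A^n\|\le b\,r_2^n$, with $b$ depending only on $C,r_1,r_2$. Since $W\preceq e^CI$, the iterates of $\mathcal T$ satisfy $\mathcal T^n(I)\preceq(n+1)e^Cb^2r_2^{2n}I$. Hence
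$$\Lambda'=(1-\beta^{-1})\sum_{n\ge0}\beta^{-n}\mathcal T^n(I)\preceq\kappa_0I.$$
The iterates increase with $n$, so $I\preceq\Lambda'\preceq\mathcal T(\Lambda')$ and $r(\Lambda')\le r(I)\le C$. Finally, $\mathcal T(\Lambda')=\beta\Lambda'-(\beta-1)I$. ∎

For Theorem 2, fix $\beta\in(\alpha,1+s_d)$ and replace $\Lambda_*$ by $\Lambda'$, at the cost of the factor $\kappa_0$. For Theorem 1, leave $\Lambda_*$ unchanged. Put
$$M=\Lambda_*^{-1}-\Sigma_*^{-1}\succeq0.$$
When $d\ge2$, we now have $M\prec(\beta-1)\Sigma_*^{-1}$.

Two cases are immediate by induction from $\Sigma(0)\preceq\Sigma_*$:

- If $L\le d$, use the $L$ strongest streams. Then $\Lambda(n)\preceq\Sigma(n)/(1+s_d)\preceq\Sigma_*/(1+s_d)\preceq\Lambda_*$.
- If $M=0$, every AF policy has $\Lambda(n)\preceq\Sigma_*=\Lambda_*$.

From now on, $L>d$ and $M\ne0$.

### B. Choice of the Flag Distribution

**Lemma 6.** On the set $\{P:0\prec P\prec I,\ \mathrm{Tr}P=d\}$ there is a continuous map $P\mapsto G(P)\succ0$ with the following property. The orthogonal projection onto the span of $d$ independent $\mathcal N(0,G(P))$ vectors has mean $P$.

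*Proof:* First let $P=\mathrm{diag}(\pi_i)$. Let $\Xi$ be a standard Gaussian $L\times d$ matrix. On the hyperplane $\sum_ia_i=0$, consider
$$\phi(a)=\mathbb E\log\det\big(\Xi^\dagger\mathrm{diag}(e^{a_i})\,\Xi\big)-\sum_i\pi_ia_i.$$
By the Cauchy–Binet formula, the determinant is $\sum_{|T|=d}|\det\Xi_T|^2\exp(\sum_{i\in T}a_i)$, where $\Xi_T$ consists of the rows in $T$. So $\phi$ is smooth and strictly convex on the hyperplane, and
$$\phi(a)\ge\max_{|T|=d}\sum_{i\in T}a_i-\sum_i\pi_ia_i-\text{const}.$$
The vector $\pi$ lies in the relative interior of the convex hull of the indicators of $d$-sets. Hence $\phi$ is coercive, locally uniformly in $\pi$. It has a unique minimizer, which is continuous in $\pi$ and commutes with permutations.

Take $G=\mathrm{diag}(e^{a_i})$ at the minimizer. The derivative $\partial_i\phi$ equals the $i$-th diagonal entry of the mean projection minus $\pi_i$. These derivatives are equal and sum to zero, so they vanish. The off-diagonal entries vanish by sign symmetry. Equal entries of $\pi$ give equal entries of $a$, so conjugation extends the construction to a well-defined continuous map on all $P$. ∎

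Fix $\varepsilon>0$. Each step of (9) maps the compact convex set
$$\mathcal K=\{X:W\preceq X\preceq\mathcal T(I/\varepsilon)\}$$
into itself. Choose $\eta\in(0,1)$ with $W\succeq\eta\,\mathcal T(I/\varepsilon)$. If $X\preceq(1+t)X'$ with $t\ge0$, the images $X_+,X'_+$ under the same step satisfy
$$X_+\preceq(1+t)X'_+-tW\preceq\big(1+(1-\eta)t\big)X'_+.$$
Thus the recursion started in the remote past converges, uniformly in the flags and in the initial value in $\mathcal K$. With i.i.d. Gaussian flags, the limit is a stationary solution in which $\Sigma(n)$ is independent of $\mathcal V(n)$. Its mean depends continuously on the flag covariance. By bounded convergence, it satisfies (11).

Let $\chi(t)=t$ if $d=1$, and $\chi(t)=t/(1+t)$ if $d\ge2$. For $X\in\mathcal K$, define
$$\widehat M=X^{1/2}(M+\varepsilon I)X^{1/2},\qquad P=\chi(\nu\widehat M),$$
where $\nu>0$ is the unique number with $\mathrm{Tr}P=d$. Then $0\prec P\prec I$. Use Gaussian flags with covariance $X^{-1/2}G(P)X^{-1/2}$, and map $X$ to the resulting stationary mean of $\Sigma(n)$.

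This is a continuous map of $\mathcal K$ into itself, so Brouwer's theorem gives a fixed point $\bar\Sigma$. Below, $\Sigma,\Lambda,\mathcal V$ denote one slot of the corresponding stationary solution, and $\widehat M,P,\nu$ are evaluated at $X=\bar\Sigma$. By construction,
$$\mathbb E\Sigma=\bar\Sigma,\qquad\mathbb E\,\Pi_{V_d}(\bar\Sigma)=\bar\Sigma^{-1/2}P\,\bar\Sigma^{-1/2}\preceq\nu(M+\varepsilon I).\tag{16}$$

### C. Lower Bound on $\nu$

This step uses the fact that the precoder spends the full capacity. We show that
$$\liminf_{\varepsilon\to0}\ s_1\Gamma\nu\ge1.\tag{17}$$

Let $Y=\mathbb E\Lambda^{-1}$. By stationarity, $\mathbb Er(\Lambda)=\mathbb E[\log\det\Sigma-\log\det\Lambda]\ge C$. By (5), $r$ is concave as a function of $\Lambda^{-1}$. Hence
$$r(Y^{-1})\ge C.\tag{18}$$
The map $Y\mapsto\mathcal T(Y^{-1})^{-1}$ is increasing and concave, because
$$a^\dagger\mathcal T(Y^{-1})^{-1}a=\min_v\big[v^\dagger Yv+(a-Av)^\dagger W^{-1}(a-Av)\big].$$
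So $\mathbb E\Sigma^{-1}\preceq\mathcal T(Y^{-1})^{-1}$. Now take expectations in the last inequality of (8), apply (11) conditionally on $V_d$, and use (16). This gives
$$Y\preceq\mathcal T(Y^{-1})^{-1}+s_1\Gamma\nu(M+\varepsilon I)+\varepsilon I.$$

Suppose that (17) fails, so that $s_1\Gamma\nu\le\zeta<1$ along a sequence $\varepsilon\to0$. Let $t\ge1$ be minimal with $Y\preceq t\Lambda_*^{-1}$. Then
$$Y\preceq t\big(\Sigma_*+(t-1)W\big)^{-1}+\zeta M+2\varepsilon I.\tag{19}$$
Fix $\delta>0$. If $t\ge1+\delta$ and $\varepsilon$ is small, (19) gives
$$Y\preceq t\big[(\Sigma_*+\delta W)^{-1}+M+2\varepsilon I\big]\prec t\Lambda_*^{-1},$$
contradicting minimality. Hence $t\to1$, and the right side of (19) tends to $\Lambda_*^{-1}-(1-\zeta)M$. Since $M\ne0$, (5) gives $\limsup r(Y^{-1})<r(\Lambda_*)\le C$. This contradicts (18) and proves (17).

### D. Upper Bound on the Covariance

Let $\bar\Lambda=\mathbb E\Lambda$, so that $\bar\Sigma=\mathcal T(\bar\Lambda)$. Independence, concavity of $\Phi_{\mathcal V}$, (8) and (16) give
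$$\bar\Lambda\preceq\mathbb E\,\Phi_{\mathcal V}(\bar\Sigma)\preceq\bar\Sigma^{1/2}(I-\theta_dP)\,\bar\Sigma^{1/2}.\tag{20}$$
Let $t$ now be minimal with $\bar\Lambda\preceq t\Lambda_*$, and put
$$t_0=\frac1{\theta_1\nu}\quad(d=1),\qquad t_0=\frac{1+s_d}{\nu(1+s_d-\beta)}\quad(d\ge2).$$
Suppose that $t>\max\{1,t_0\}$. Then $\bar\Sigma\preceq t\Sigma_*-(t-1)W\prec t\Sigma_*$. We claim that, for small $\varepsilon$,
$$(I-\theta_dP)^{-1}\succeq I+\widehat M/t.\tag{21}$$

For $d=1$, the left side is at least $I+\theta_1\nu\widehat M$, which proves the claim.

For $d\ge2$ and small $\varepsilon$, we have $M+\varepsilon I\preceq(\beta-1)\Sigma_*^{-1}$. So each eigenvalue $m$ of $\widehat M$ is at most $t(\beta-1)$. Since $t>t_0$,
$$\frac1{1-\theta_d\chi(\nu m)}=1+\frac{s_d\nu m}{1+s_d+\nu m}\ge1+\frac{s_d\nu m}{1+s_d+\nu t(\beta-1)}\ge1+\frac mt.$$
This proves (21).

By (20) and (21), $\bar\Lambda^{-1}\succeq\bar\Sigma^{-1}+M/t\succ\Lambda_*^{-1}/t$, contradicting the minimality of $t$. Hence $t\le\max\{1,t_0\}$. By (17), $\bar\Lambda\preceq(\kappa_1+o(1))\Lambda_*$ as $\varepsilon\to0$, where
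$$\kappa_1=(1+s)\Gamma=\kappa(s)\quad(d=1),\qquad\kappa_1=\frac{s_1(1+s_d)\Gamma}{1+s_d-\beta}\quad(d\ge2).$$

### E. Removal of the Regularization

By monotonicity, the solution of (9) started at $\Sigma(0)=W$ lies below the stationary solution driven by the same flags. So it satisfies $\mathbb E\Lambda(n)\preceq\bar\Lambda$ for every $n$.

The space of flags is compact. The flag distributions therefore converge weakly along some sequence $\varepsilon\to0$. For fixed $n$, the matrix $\Lambda(n)$ is jointly continuous in $\varepsilon\in[0,1]$ and in the first $n+1$ flags. Hence i.i.d. flags from the limit distribution, with $\varepsilon=0$, give $\mathbb E\Lambda(n)\preceq\kappa_1\Lambda_*$ for all $n$.

Drawing these flags from $\omega$ defines the AF policy. This proves Theorem 1, and Theorem 2 with $\kappa=\kappa_0\kappa_1$. ∎

## Appendix D: Proof of Theorem 3

Here $C=\log(1+s)$. Let $e_1\ge\dots\ge e_L$ be the logarithms of the eigenvalues of $\Lambda_*^{-1}\Lambda(n)$. Define
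$$t_L=(L-1)C,\qquad t_k=\frac k{k+1}(t_{k+1}+C)\quad(k<L).$$
We show by induction on $n$ that $\sum_{i\le k}e_i^+\le t_k$ for every $k$. This suffices, since $t_1=C\sum_{j<L}1/j$.

*Prediction.* Suppose that $v^\dagger\Lambda v\le t\,v^\dagger\Lambda_*v$ on a subspace, with $t\ge1$. Then $v^\dagger\mathcal T(\Lambda)v\le t\,v^\dagger\Sigma_*v$ on its preimage under $A^\dagger$, whose codimension is no larger. By the Courant–Fischer theorem, the ordered log-eigenvalues $e_i'$ of $\Sigma_*^{-1}\Sigma(n+1)$ satisfy $(e_i')^+\le e_i^+$. They therefore obey the same partial-sum bounds. These bounds also hold in the first slot, since $\Sigma(0)\preceq\Sigma_*$.

*Change of reference.* Let $y_1\ge\dots\ge y_L$ be the log-eigenvalues of the same prediction covariance relative to $\Lambda_*$. Since $\Lambda_*\preceq\Sigma_*$, we have $y_i\ge e_i'$. Also, $\sum_i(y_i-e_i')=r(\Lambda_*)\le C$. Thus $Y_k:=\sum_{i\le k}y_i^+\le t_k+C$.

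*Transmission.* Algorithm 1 replaces $y_1$ by $y_1-C$ and leaves the other values unchanged. Select any $k$ of the new values, and consider the sum of their positive parts.

- If the first is selected and $y_1\ge C$, the sum is at most $Y_k-C\le t_k$.
- Otherwise, for $k<L$, it is at most $\sum_{i=2}^{k+1}y_i^+\le\frac k{k+1}Y_{k+1}\le t_k$.
- In the remaining case, $k=L$ and $y_1<C$, so it is at most $(L-1)C=t_L$. ∎

## Appendix E: Proof of Theorem 4 and Corollary 1

### A. Achievability

Use the maximizing power profile. If $\Sigma_*=\Lambda_*$, any directions work. Otherwise, take a spectral decomposition
$$I-\Sigma_*^{-1/2}\Lambda_*\Sigma_*^{-1/2}=\sum_ja_jv_jv_j^\dagger,\qquad0\le a_j<1.$$
Then $a:=\sum_ja_j\le-\sum_j\log(1-a_j)=r(\Lambda_*)\le R_{\rm AF}$.

In each slot, independently of the past and of the channel, take $V_1=\mathrm{span}(\Sigma_*^{-1/2}v_j)$ with probability $a_j/a$. Averaging (7) over the direction and the channel gives
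$$\mathbb E\,\Phi_{\mathcal V}(\Sigma_*)=\Sigma_*-\frac{R_{\rm AF}}a(\Sigma_*-\Lambda_*)\preceq\Lambda_*.$$
If $\mathbb E\Sigma(n)\preceq\Sigma_*$, concavity and monotonicity give $\mathbb E\Lambda(n)\preceq\Lambda_*$, and hence $\mathbb E\Sigma(n+1)\preceq\Sigma_*$. Induction and Lemma 1 prove (a).

### B. Sharpness

Take $A=0$ and $W=I$, so that $\Sigma(n)=I$. A single-stream AF policy has
$$\mathrm{Tr}\Lambda(n)=L-\frac{s(n)}{1+s(n)},\qquad s(n)\le\sigma_1(n)\,\mathbb E\big[\|q(n)\|^2\,\big|\,\omega,H_0^n\big].$$
Apply Jensen's inequality, first given $H(n)$ and then over time. By (3), every error covariance has trace at least $L-R_{\rm AF}$. However, $e^{-R/L}I$ lies in $\mathcal D(R)$ and has trace at most $L-R+R^2/(2L)$. Taking $L$ large proves (b).

### C. Fast Sampling

Put $X=\sigma_1p_o$ and $t=1/(1-\delta)$. Since $\log\det(I+HKH^\dagger)\le\sigma_1\mathrm{Tr}K$, we have $C\le\mathbb EX$. By the Cauchy–Schwarz inequality,
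$$\mathbb E\frac{tX}{1+tX}\ge\frac{t(\mathbb EX)^2}{\mathbb EX+t\,\mathbb EX^2}=\frac{t\,\mathbb EX}{1+t\delta}=\mathbb EX\ge C.$$
So the value of $R_{\rm AF}$ under the enlarged limits is at least the original capacity. Lemma 1(a) and Theorem 4(a) complete the proof. ∎
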